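# NP-hardness of open-loop pricing in the Bass model with state-dependent demand uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of an optimal price path for a single product whose cumulative sales follow a continuous-time Bass stochastic differential equation (SDE). Chakravarty, Padakandla and Bhatnagar proposed a simulation-based algorithm for this problem. We give two limits on what any efficient algorithm can guarantee when the state-dependent noise coefficient is part of the input. (a) Fix any positive Bass coefficients and any price interval that ends at the choke price. With a nonincreasing unit cost as a further input, it is NP-hard to decide whether some price path has positive expected profit. (b) With constant cost, and with the coefficient of innovation and stage-dependent price intervals as inputs, it is NP-hard to tell whether the producer can earn almost the entire available surplus or almost none of it. Without noise, and with bounded costs, both problems can be solved to inverse-polynomial accuracy in polynomial time.

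*Keywords:* optimal pricing policy; Bass model; stochastic differential equation; open-loop control; cost learning; hardness of approximation

## 1. Introduction

The price of a new product affects more than its current sales. Each sale generates word of mouth, uses up part of a finite market, and may lower the cost of later units. When demand is deterministic, cumulative sales summarize all three effects, and a good price path can be found by dynamic programming in one dimension. When demand is uncertain, a producer who fixes prices in advance must steer the whole distribution of cumulative sales.

Chakravarty et al. (2014) treat this problem by simulation optimization. They divide the horizon into $N$ stages and update all $N$ prices with a smoothed functional gradient estimate. Their assumptions on the model data allow any Lipschitz unit cost and any continuous noise coefficient, and they note that each stage may have its own price interval. They report efficient performance for $N=400$, and their analysis places the limit of the algorithm near the set of stationary points. Since there is only one product and one state variable, one may hope to strengthen this to a polynomial-time guarantee of near-optimal profit.

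In this paper, we show that no such guarantee is possible at this level of generality unless P = NP (for randomized algorithms, unless NP = RP). This holds even when the model is fully known.

Theorem 1 fixes the Bass coefficients, the initial sales, the stage length and one price interval ending at the choke price. For instance, one may take the values $p=0.02$, $q=0.5$, $X_0=0$ and $h=0.25$ of Chakravarty et al. (2014). The input consists of $N$, a Lipschitz noise coefficient and a nonincreasing Lipschitz cost. We prove that it is NP-hard to decide whether any price path has positive expected profit. Since selling nothing earns zero, this rules out every approximation ratio.

The instances of Theorem 1 are close to breaking even. Theorem 2 gives the largest possible gap, and does so with constant cost. For every $\varepsilon>0$, it is NP-hard to distinguish an optimal profit of at least $1-\varepsilon$ times the available surplus from one of at most $\varepsilon$ times that surplus. This result uses an exponentially small coefficient of innovation and stage-dependent price intervals, many of which prescribe the price. Both theorems use specially constructed noise coefficients, and both concern the SDE itself rather than a fixed-step approximation of it.

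Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 constructs the instances with cost learning, which are analyzed in Section 5. Section 6 treats constant cost, and Section 7 concludes.

## 2. The Bass model and open-loop control

### 2.1. Optimal pricing

Robinson and Lakhani (1975) added price to the diffusion model of Bass (1969). Kalish (1983) studied deterministic pricing with both demand dynamics and cost learning. Raman and Chatterjee (1995) introduced Brownian demand noise and considered prices that respond to observed sales. Agrawal et al. (2021) and Zhang et al. (2022) study the cost of learning unknown parameters in jump versions of the model. Ma et al. (2021) prove constant-factor guarantees for price calendars when inventory is limited and demand does not depend on past sales. Hardness results in pricing often rely on having many products; see Zhu et al. (2026) for a recent example.

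### 2.2. Complexity of open-loop control

Finite Markov decision problems without observations are NP-hard (Papadimitriou and Tsitsiklis, 1987) and hard to approximate (Lusena et al., 2001). Those reductions use transition rules that need not preserve any order on the states, whereas a scalar diffusion preserves order.

The closest results known to us are those of Ryzhikov and Shemyakov (2017), who extend a construction of Eppstein (1990) to order-preserving automata. They prove that the intersection problem is NP-complete and that the rank of a set of states is hard to approximate within any factor below $9/8$. In their setting, each letter has its own freely chosen order-preserving map, and many starting states are supplied. Here the process starts from one point, and the control only scales a fixed quadratic drift.

Descent methods for open-loop control of diffusions have been studied (Chertovskih et al., 2024). We know of no earlier hardness result for a time-homogeneous scalar diffusion with one control entering its drift linearly.

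We borrow two ideas. Section 4 places a hard quadratic program in a second-order term, in the spirit of Murty and Kabadi (1987), using the program of Motzkin and Straus (1965). Section 6 assigns one track of states to each constraint, as in the automata constructions above.

## 3. Problem formulation

Let $M$ be the market potential, $p,q>0$ the coefficients of innovation and imitation, and $\gamma>0$ the price sensitivity. Under the price $p_r(t)$, cumulative sales satisfy
$$
dX(t)=(M-X(t))\Big(p+\frac qM X(t)\Big)(1-\gamma p_r(t))\,dt+\sigma(X(t))\,dW(t).
$$
The producer maximizes $E\int_0^T(p_r(t)-c(X(t)))\,dX(t)$, where $c$ is the unit cost. This is problem (8)–(9) of Chakravarty et al. (2014), with the sign reversed.

We measure sales in units of $M$ and profit in units of $M/\gamma$, keeping the names $c$ and $\sigma$. Put
$$
u_t=1-\gamma p_r(t),\qquad a(x)=1-\gamma c(x),\qquad f(x)=(1-x)(p+qx).
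$$
The stochastic integral in the objective has mean zero, so the dynamics and the expected profit become
$$
dX_t=u_tf(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\tag{1}
$$
$$
\Pi(u)=E\int_0^T(a(X_t)-u_t)\,u_tf(X_t)\,dt.\tag{2}
$$

A *path* is a deterministic measurable function $u$ that obeys the price constraints. With $T=Nh$, an *$N$-stage path* is constant on each interval $[jh,(j+1)h)$. Prices never exceed the choke price $1/\gamma$, so $u\ge0$. A period with $u=0$ is called a *pause*.

The functions $c$ and $\sigma^2$ are given as piecewise polynomials with rational data. Polynomial time means polynomial in $N$ and in the length of the input. In our instances $\sigma$ is Lipschitz with compact support in $(-p/q,1)$. Hence (1) has a unique strong solution, and $f(X_t)>0$ throughout.

**Remark 1.** Suppose that $\sigma=0$ and that $p,q,h,a,u$ are bounded. Then $X_t$ is an explicit Lipschitz function of $\int_0^tu$, and the profit of an $N$-stage path is
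$$
\int_{x_0}^{X_T}a(x)\,dx-\sum_ju_j\,(X_{(j+1)h}-X_{jh}).
$$
Round each $u_j$ down to a grid of mesh $\delta$ that starts at its lowest admissible value. This changes the profit by $O(N^2\delta)$, and leaves $O(N/\delta)$ possible states per stage. Dynamic programming therefore achieves additive error $\varepsilon$ in time polynomial in the input and $1/\varepsilon$.

## 4. Construction of hard instances with cost learning

In this section and the next, we fix rationals $p,q,h>0$, $x_0\in[0,1)$ and $\bar u\in(0,1)$. The only constraint is $0\le u\le\bar u$, which corresponds to the price interval $[A,1/\gamma]$ with $A=(1-\bar u)/\gamma$. Constants, including those in $O(\cdot)$, depend only on these parameters.

The noise has two parts. Strong noise around $x_0$ makes the takeoff of the product random, and so spreads out the distribution of sales. Weak noise further on encodes a graph. The producer can gain from the weak noise by pausing at suitable moments, and the best choice of pauses corresponds to a largest clique.

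### 4.1. A random takeoff

Choose rationals $-p/q<b_0<x_0<b<1$ such that
$$
(x_0-b_0)(p+qb)>f(b_0).\tag{3}
$$
This is possible because $f(-p/q)=0$. If $x_0>p/(p+q)$, we take $b_0=0$ and $b$ close to 1.

Let $\Phi$ solve $\Phi'=f(\Phi)$ on $\mathbb R$ with $\Phi(0)=b$. All its derivatives are bounded. Define
$$
\pi_0=\frac{x_0-b_0}{b-b_0},\qquad \lambda=\frac{f(b_0)}{b-b_0},\qquad \rho_S(z)=(1-\pi_0)\lambda e^{-\lambda(S-z)},
$$
and, for $S\ge0$, the probability average
$$
\langle F\rangle_S=\pi_0F(\Phi(S))+(1-\pi_0)e^{-\lambda S}F(b_0)+\int_0^S\rho_S(z)F(\Phi(z))\,dz.\tag{4}
$$
Lemma 1 will show that (4) approximates the terminal distribution when there is strong noise on $(b_0,b)$, no other noise, and $\int_0^Tu=S$.

For $x^*\in[b,1)$ and $S>0$, put
$$
m(S)=\langle x\rangle_S-x_0,\qquad \Theta(S)=\frac{\langle(x-x^*)^+\rangle_S}{m(S)}.
$$
Since $x_0=\pi_0b+(1-\pi_0)b_0$, we have $m(S)\ge\pi_0(\Phi(S)-b)>0$. When $x^*=b$,
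$$
\Theta(0+)=\frac{\pi_0f(b)}{\pi_0f(b)+(1-\pi_0)f(b_0)},\qquad \Theta(\infty)=\frac{1-b}{1-x_0},
$$
and (3) is equivalent to $\Theta(0+)>\Theta(\infty)$. By continuity, we can fix a rational $x^*\in(b,1)$ for which $\sup\Theta>\Theta(\infty)$.

Let $y^*=\Phi^{-1}(x^*)>0$. The function $\Theta$ vanishes on $(0,y^*]$. It is less than 1, because $\langle\min(x,x^*)\rangle_S>x_0$. Thus it has a maximum $\theta_0\in(0,1)$, and there are rationals $y^*<S_1<S_2$ and $c_0>0$ with
$$
\Theta(S)\le\theta_0-c_0\qquad\text{for }S\notin[S_1,S_2].\tag{5}
$$
Finally, put $\varrho(S)=\rho_S(y^*)/f(x^*)$. On $[S_1,S_2]$, this function lies between two positive constants.

### 4.2. Encoding a graph

Let $e=(e_{ij})$ be the adjacency matrix of a $d$-regular graph on $n\ge3$ vertices. Fix two even, piecewise polynomial $C^4$ functions with rational data. The first, $\chi:\mathbb R\to[0,1]$, equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. The second, $\beta_1$, is a probability density supported in $[-1,1]$. Put
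$$
\beta(w)=n^3\beta_1(n^3w),\qquad m_2=\int w^2\beta(w)\,dw\le n^{-6},\qquad \kappa=\frac1{100n}.
$$
For $0\le i\le n$, let $w_i=(i+1)(4n+4)$. For $1\le i,j\le n$, let
$$
s_{0j}(w)=\chi(w)(4-w^2),\qquad s_{ij}(w)=\tfrac12\chi(w)\big(\mathbf 1_{\{i=j\}}+e_{ij}w^2\big).
$$
The profiles of the weak noise and of the cost reductions are
$$
s(w)=\sum_{i=0}^n\sum_{j=1}^ns_{ij}(w-w_i+4j),\qquad
\nu(w)=0.99\,\beta(w-w_0)+\kappa\sum_{i=1}^n\beta(w-w_i).
$$
The summands of $s$ do not overlap, so $0\le s\le4$ and $s''=O(1)$. The function $\nu$ is a probability density. The supports of $s$ and $\nu$ are disjoint subsets of $[2,w_n+1]$. We shall also need the numbers
$$
L_0=0.99(4-m_2)+\tfrac\kappa2(1+dm_2),\qquad Q_0=-1.98(4-m_2).
$$

### 4.3. The reduction procedure

The input is the graph, a clique size $2\le k\le n$, and an integer $N\ge n^{18C_1}$. The integer constant $C_1$ is chosen in Section 5.

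**Step 1.** Set $\eta=n^{-C_1}$, $\ell=\eta^3$, $K=\ell^{-6}$ and $T=Nh$. Note that $N^{-1/2}\le\ell^3$.

**Step 2.** Define the noise by
$$
\sigma^2(x)=K^2(x-b_0)^2(b-x)^2\,\mathbf 1_{[b_0,b]}(x)+\frac{\eta\ell^2}{T}\,s\Big(\frac{x-x^*}{\ell}\Big).
$$

**Step 3.** Put $\Lambda(x)=\int_{-\infty}^{(x-x^*)/\ell}\nu$ and $V_1(x)=\int_{x_0}^x\Lambda$. Define
$$
g(\tau)=\frac\eta2L_0+\frac{\eta^2}8Q_0+\frac{\eta^2\kappa}{16}\tau,\qquad g^*=g\Big(1-\frac1{2k}-\frac1{2(k-1)}\Big).
$$

**Step 4.** Compute a rational $\theta$ within $\ell^3$ of
$$
\max_{S_1\le S\le S_2}\frac{\langle V_1\rangle_S+\ell^2\varrho(S)g^*}{m(S)}.
$$
Set $a=\Lambda-\theta$, that is, $c=(1+\theta-\Lambda)/\gamma$.

The ratio in Step 4 is Lipschitz in $S$ and involves only integrals of explicit Lipschitz functions. A grid search with quadrature therefore takes polynomial time. The function $\sigma$ is Lipschitz, since the square root of a nonnegative function on $\mathbb R$ with bounded second derivative is Lipschitz.

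## 5. Analysis of the reduction

We write $O_n(x)$ for a quantity bounded in absolute value by $n^Cx$, where the constant $C$ does not depend on $C_1$, $N$ or the path. We take $C_1$ large compared with the finitely many such constants that occur.

Since $V_1(x)=(x-x^*)^++O_n(\ell)$, we have $\theta=\theta_0+O_n(\ell)\in(0,1)$. Thus $c$ is positive, nonincreasing and Lipschitz. Let
$$
V(x)=\int_{x_0}^xa=V_1(x)-\theta(x-x_0).
$$
Because $a'\sigma=0$, Itô's formula gives
$$
\Pi(u)=EV(X_T)-E\int_0^Tu_t^2f(X_t)\,dt.\tag{6}
$$
The choice of $\theta$ gives
$$
\max_{S_1\le S\le S_2}\big(\langle V\rangle_S+\ell^2\varrho(S)g^*\big)=O(\ell^3).\tag{7}
$$

For a path $u$, write $r_t=\int_t^Tu$ and $S=r_0$. Let $H$ be the first time at which $X$ reaches $b$. The noise vanishes below $b_0$ and on $[b,x^*]$, and the drift is nonnegative. Hence $X_t\ge b_0$ always, and $X_t\ge b$ after $H$.

Define $\hat X=\Phi(r_H)$ if $H\le T$, and $\hat X=X_T$ otherwise. This is the terminal state with the weak noise removed.

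**Lemma 1.** *Let $F$ be bounded on $[b_0,1)$ and affine on $[b_0,b]$. Suppose that $\phi=F\circ\Phi$ is $C^1$ on $[0,\infty)$. Then, for every path,*
$$
|EF(\hat X)-\langle F\rangle_S|=O\big(\ell^3(\sup|F|+\sup_{z\ge0}|\phi'(z)|)\big).
$$

*Proof.* Put $\alpha(x)=(x-b_0)/(b-b_0)$ and
$$
\bar\phi(r)=e^{-\lambda r}F(b_0)+\int_0^r\lambda e^{-\lambda(r-z)}\phi(z)\,dz,\qquad
U(x,r)=\alpha(x)\phi(r)+(1-\alpha(x))\bar\phi(r).
$$
With $\tau=\min(H,T)$, we have $U(x_0,S)=\langle F\rangle_S$ and $U(X_\tau,r_\tau)=F(\hat X)$. The function $U$ is affine in $x$, and $\bar\phi'=\lambda(\phi-\bar\phi)$. The drift of $U(X_t,r_t)$ is therefore
$$
u_t\Big[\frac{f(X_t)-f(b_0)}{b-b_0}(\phi-\bar\phi)(r_t)-\alpha(X_t)(\phi'-\bar\phi')(r_t)\Big].
$$
It suffices to show that $E\int_0^\tau u_t(X_t-b_0)\,dt=O(\delta)$, where $\delta=\ell^3=K^{-1/2}$.

If $G$ is smooth, convex and nondecreasing on $[b_0,b]$, then
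$$
E\int_0^\tau\big(u_tfG'+\tfrac12\sigma^2G''\big)(X_t)\,dt\le G(b)-G(b_0),
$$
and both terms of the integrand are nonnegative. Take $G(x)=x$, $G(x)=\delta e^{(x-b)/\delta}$ and $G(x)=(x-b_0)^2$ in turn. Since $f$ is bounded away from zero on $[b_0,b]$, we obtain
$$
E\int_0^\tau u_t\,dt=O(1),\qquad E\int_0^\tau u_t\mathbf 1_{\{X_t>b-\delta\}}\,dt=O(\delta),
$$
$$
E\int_0^\tau\mathbf 1_{\{b_0+\delta\le X_t\le b-\delta\}}\,dt=O\big((K\delta)^{-2}\big)=O(\delta^2).
$$
The first bound handles the times with $X_t-b_0<\delta$, and the other two handle the remaining times. □

We next analyze the functional that will describe the weak noise. Define
$$
L(r)=\int\nu(w)s(w-r)\,dw,\qquad Q(r,r')=\int\nu(w)s''(w-r)s(w-r')\,dw.
$$
Put $\hat\ell=\ell/f(x^*)$, $\hat r_t=r_t/\hat\ell$, and
$$
\mathcal J(u)=\frac\eta{2T}\int_0^TL(\hat r_t)\,dt+\frac{\eta^2}{4T^2}\iint_{0<t<t'<T}Q(\hat r_t,\hat r_{t'})\,dt\,dt'.
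$$
Let $j(r)$ be the smallest $j\in\{1,\dots,n\}$ that minimizes $|r-4j|$, and let $\Delta(r)=\min\{(r-4j(r))^2,1/4\}$. Denote by $\bar\Delta$ the time average of $\Delta(\hat r_t)$. Denote by $\mu_j$ the fraction of time during which $j(\hat r_t)=j$. Thus $\mu$ is a probability vector on the vertices of the graph.

**Lemma 2.** *For every path,*
$$
g(\mu^\top e\mu-n^{-5})-O(\bar\Delta)\ \le\ \mathcal J(u)\ \le\ g(\mu^\top e\mu+n^{-5})-\frac\eta8\bar\Delta .
$$

*Proof.* Let $r=4j+x$ and $r'=4j'+x'$, with $|x|,|x'|\le1/2$. All cutoffs that occur in the integrals then equal 1. Since $\beta$ is even,
$$
L(r)=0.99(4-m_2-x^2)+\tfrac\kappa2\big(1+d(m_2+x^2)\big)=L_0-\big(0.99-\tfrac{\kappa d}2\big)x^2,
$$
$$
Q(r,r')=-1.98(4-m_2-x'^2)+\frac\kappa2\sum_{i=1}^ne_{ij}\big(\mathbf 1_{\{i=j'\}}+e_{ij'}(m_2+x'^2)\big).
$$
Suppose instead that $|r-4j(r)|>1/2$. On the support of $\beta(\cdot-w_0)$ we then have $s(w-r)\le4-(1/2-n^{-3})^2<3.79$. Hence $L(r)\le3.8$, whereas $L_0\ge3.95$.

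Both $L$ and $Q$ are bounded by a constant. It follows that, for all real $r,r'$,
$$
L_0-O(\Delta(r))\le L(r)\le L_0-\tfrac12\Delta(r),
$$
$$
\big|Q(r,r')-Q_0-\tfrac\kappa2e_{j(r)j(r')}\big|\le\tfrac\kappa2n^{-5}+O(\Delta(r)+\Delta(r')).
$$
By the symmetry of $e$,
$$
T^{-2}\iint_{t<t'}e_{j(\hat r_t)j(\hat r_{t'})}\,dt\,dt'=\tfrac12\mu^\top e\mu.
$$
Integration gives both bounds, since the coefficient of $\bar\Delta$ in the upper bound is $-\eta/4+O(\eta^2)\le-\eta/8$. □

The following expansion holds uniformly over all paths, however rapidly they vary.

**Lemma 3.** *For every path, $EV(X_T)=\langle V\rangle_S+O_n(\ell)$. If $S\in[S_1,S_2]$, then*
$$
EV(X_T)=\langle V\rangle_S+\ell^2\varrho(S)\mathcal J(u)+\mathcal E+O_n(\ell^3),\tag{8}
$$
*where $|\mathcal E|=O_n(\bar\Delta)$ and $\max(\mathcal E,0)=O_n(\eta^2\ell^2\bar\Delta)$.*

*Proof.* We first remove the drift. Put $\psi=V\circ\Phi$ and $\xi=f'\circ\Phi=\Phi''/\Phi'$, and note that $\xi$ is decreasing. Let $v(y)=\sigma^2(\Phi(y))/\Phi'(y)^2$ for $y>0$, and $v(y)=0$ for $y\le0$.

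For $H\le t\le T$, define $Z_t=\Phi^{-1}(X_t)+r_t$. Then $Z_H=r_H$ and $V(X_T)=\psi(Z_T)$. By Itô's formula, the generator of $Z$ is
$$
\mathcal L_t\phi(z)=\tfrac12v(z-r_t)\big[\phi''(z)-\xi(z-r_t)\phi'(z)\big].
$$
The interval $I=[y^*,\,y^*+2(w_n+1)\hat\ell]$ has length $O_n(\ell)$ and contains the supports of $v$ and $a'\circ\Phi$. From the definitions,
$$
v^{(j)}=O_n(\eta\ell^{2-j}/T)\quad(0\le j\le4),\qquad
\psi^{(j)}=O_n(1+\ell^{1-j}\mathbf 1_I)\quad(1\le j\le6).
$$
The product rule gives, for $1\le i\le3$ and $2i+j\le6$,
$$
(\mathcal L_{t_1}\cdots\mathcal L_{t_i}\psi)^{(j)}=O_n\big((\eta/T)^i\,\ell^{-j}(\ell^2+\ell\,\mathbf 1_I)\big).\tag{9}
$$
One application of Dynkin's formula shows that $EV(X_T)-EV(\hat X)=O_n(\eta\ell)$. Together with Lemma 1, this proves the first assertion.

Now let $S\in[S_1,S_2]$. Then $I\subset(0,S)$, and the distance from $S$ to $I$ is at least a positive constant. Define the deterministic function
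$$
\Psi=\psi+\int_0^T\mathcal L_t\psi\,dt+\iint_{t<t'}\mathcal L_t\mathcal L_{t'}\psi\,dt\,dt'.
$$
For $t<H$ we have $v(r_H-r_t)=0$, so such times contribute nothing to $\Psi(r_H)$. Three applications of Dynkin's formula therefore give, on $\{H\le T\}$,
$$
E[\psi(Z_T)\mid\mathcal F_H]=\Psi(r_H)+\iiint_{H<t<t'<t''<T}E[\mathcal L_t\mathcal L_{t'}\mathcal L_{t''}\psi(Z_t)\mid\mathcal F_H]\,dt\,dt'\,dt''.\tag{10}
$$

To bound the remainder, let $\phi_0(z)=(1+(z-y^*)^2/\ell^2)^{-1}$. We have $|\mathcal L_t\phi_0|\le O(\eta/T)\phi_0$. Gronwall's inequality gives $E[\phi_0(Z_t)\mid\mathcal F_H]=O(\phi_0(r_H))$ for $t\ge H$.

Apply Lemma 1 to $\phi_0$, with $F$ constant on $[b_0,b]$. Since $\phi_0(0)$ and $\phi_0(S)$ are $O(\ell^2)$, $\int\phi_0=O(\ell)$ and $|\phi_0'|\le1/\ell$, we get $E[\phi_0(r_H);H\le T]=O(\ell)$. As $\mathbf 1_I\le O_n(1)\phi_0$, it follows that
$$
P(H\le t,\ Z_t\in I)=O_n(\ell).
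$$
By (9), the remainder in (10) has expectation $O_n(\eta^3\ell^2)=O_n(\ell^3)$.

We have $\Psi(0)=V(b)$, and both $\Psi$ and $\Psi'$ are $O_n(1)$ by (9). Apply Lemma 1 with $F=V$ on $[b_0,b]$ and $\phi=\Psi$. This gives
$$
EV(X_T)=\langle V\rangle_S+\int_0^S\rho_S(\Psi-\psi)\,dz+\mathcal E+O_n(\ell^3),\qquad \mathcal E=\pi_0(\Psi-\psi)(S).\tag{11}
$$

To evaluate the integral, write $\mathcal L_t\psi=\phi_{1,t}+\phi_{2,t}$, where
$$
\phi_{1,t}(z)=\tfrac12v(z-r_t)\,a'(\Phi(z))\Phi'(z)^2,\qquad
\phi_{2,t}(z)=\tfrac12v(z-r_t)\,\psi'(z)\big(\xi(z)-\xi(z-r_t)\big).
$$
These functions are supported in $I$ and $I+r_t$, respectively. For $j\le2$, their $j$th derivatives are $O_n(\eta\ell^{1-j}/T)$ and $O_n(\eta\ell^{2-j}/T)$, respectively.

At a total cost of $O_n(\ell^3)$ in (11), we may therefore drop $\phi_{2,t}$ and $\mathcal L_t\phi_{2,t'}$, drop the first-derivative term of $\mathcal L_t\phi_{1,t'}$, and replace $\rho_S$ by $\rho_S(y^*)$ on $I$. After two integrations by parts, what remains is
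$$
\rho_S(y^*)\Big[\int_0^T\!\!\int_I\phi_{1,t}(z)\,dz\,dt+\frac12\iint_{t<t'}\int_Iv''(z-r_t)\phi_{1,t'}(z)\,dz\,dt\,dt'\Big].\tag{12}
$$
Substitute $z=y^*+\hat\ell w$. A Taylor expansion of $\Phi$ on $I$ gives, uniformly in $w$,
$$
v(z)=\frac{\eta\hat\ell^2}T\big(s(w)+O_n(\ell)\big),\qquad v''(z)=\frac\eta T\big(s''(w)+O_n(\ell)\big),
$$
$$
a'(\Phi(z))\Phi'(z)^2=\frac{\ell}{\hat\ell^2}\big(\nu(w)+O_n(\ell)\big).
$$
Since $\rho_S(y^*)\ell\hat\ell=\ell^2\varrho(S)$, expression (12) equals $\ell^2\varrho(S)\mathcal J(u)+O_n(\ell^3)$.

It remains to bound $\mathcal E$. Both of its integrands vanish unless $S-r_t\in I$. At such times $r_t$ is at least a positive constant, so $\Delta(\hat r_t)=1/4$. These times have total length at most $4\bar\Delta T$. By (9), the single integral in $\mathcal E$ is $O_n(\eta\ell^2\bar\Delta)$ and the double integral is $O_n(\eta^2\ell^2\bar\Delta)$. The single integral is nonpositive, because $\phi_{1,t}(S)=0$, $\psi'(S)=(1-\theta)\Phi'(S)>0$, and $\xi$ is decreasing. □

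We recall the following result of Motzkin and Straus (1965).

**Lemma 4.** *If the largest clique of a graph has $\omega$ vertices, then the maximum of $\mu^\top e\mu$ over probability vectors $\mu$ is $1-1/\omega$.*

We can now prove our first main result.

**Theorem 1.** *Fix rationals $p,q,h>0$ and $x_0\in[0,1)$, and a price interval $[A,1/\gamma]$ with rational endpoints $0<A<1/\gamma$. There are a constant $C_0$ and a polynomial-time algorithm with the following property. Given a regular graph on $n\ge3$ vertices, an integer $2\le k\le n$ and a number of stages $N\ge n^{C_0}$, the algorithm outputs a positive, nonincreasing, Lipschitz cost $c$ and a Lipschitz noise coefficient $\sigma$ such that:*

*(a) if the graph has a clique of size $k$, some $N$-stage path has $\Pi(u)\ge n^{-C_0}$;*

*(b) otherwise, every measurable path has $\Pi(u)\le0$.*

*Hence it is NP-hard to decide, given $c$, $\sigma$ and $N$, whether a path with positive expected profit exists. If $x_0>p/(p+q)$, the instances also satisfy $0\le X_t<1$ almost surely.*

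*Proof.* Use the procedure of Section 4.3, with $C_0=18C_1$. Put $\delta=\eta^2\kappa/(64n^2)$. Since $1/(2k(k-1))-n^{-5}\ge1/(4n^2)$,
$$
g\Big(1-\frac1{k-1}+n^{-5}\Big)\le g^*-\delta,\qquad g\Big(1-\frac1k-n^{-5}\Big)\ge g^*+\delta.\tag{13}
$$
Also, $\delta/\ell=n^{C_1-3}/6400$. For large $C_1$, the quantity $\ell^2\delta$ therefore dominates every $O_n(\ell^3)$ term.

For (b), we prove the stronger statement that
$$
\Pi(u)>0\quad\text{implies}\quad \mu^\top e\mu>1-\frac1{k-1}.\tag{14}
$$
By Lemma 4, the right-hand inequality implies that a clique of size $k$ exists.

If $S\le y^*$, then $X_t\le x^*$ throughout. Thus $a(X_t)=-\theta<0$ and $\Pi(u)\le0$.

If $S>y^*$ and $S\notin[S_1,S_2]$, then (5), (6) and Lemma 3 give
$$
\Pi(u)\le m(S)(\Theta(S)-\theta_0)+O_n(\ell)\le-c_0\pi_0(x^*-b)+O_n(\ell)<0.
$$

Finally, let $S\in[S_1,S_2]$ and $\mu^\top e\mu\le1-1/(k-1)$. Then (6)–(8), (13) and Lemma 2 give
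$$
\Pi(u)\le-\ell^2\varrho(S)\Big(\delta+\frac\eta8\bar\Delta\Big)+O_n(\eta^2\ell^2\bar\Delta)+O_n(\ell^3)<0.
$$
This proves (14).

For (a), let $S$ attain the maximum in (7), and let $j_1>\dots>j_k$ form a clique. Use $k+1$ selling periods, each of $\lceil\sqrt N\rceil$ stages at a constant price. Choose these prices so that $r_t$ falls successively through the values
$$
S,\quad 4j_1\hat\ell,\quad\dots,\quad 4j_k\hat\ell,\quad0.
$$
Divide the remaining stages as equally as possible into $k$ pauses, one between each two consecutive selling periods.

For this path, $\max u=O(N^{-1/2})\le\bar u$, so the last term of (6) is $O(N^{-1/2})$. Moreover,
$$
\bar\Delta=O_n(N^{-1/2}),\qquad \mu^\top e\mu=1-1/k+O_n(N^{-1/2}).
$$
Since $N^{-1/2}\le\ell^3$, relations (6)–(8), (13) and Lemma 2 give
$$
\Pi(u)\ge\ell^2\varrho(S)\delta-O_n(\ell^3)\ge\ell^3\ge n^{-C_0}.
$$

The clique problem is NP-hard on regular graphs, because the independent set problem is NP-hard on cubic graphs (Garey and Johnson, 1979, problem GT20). The last assertion follows from the choice $b_0=0$. □

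**Corollary 1.** *Consider the setting of Theorem 1, and suppose that $\mathrm P\ne\mathrm{NP}$. No polynomial-time algorithm returns an $N$-stage path with positive profit whenever one exists. For any fixed $\alpha>0$, none always returns an $N$-stage path within $N^{-\alpha}$ of the optimal profit. If $\mathrm{NP}\ne\mathrm{RP}$, the same holds for randomized algorithms with success probability $2/3$.*

*Proof.* The vector $\mu$ of a rational $N$-stage path can be computed exactly in polynomial time. Run the algorithm, and accept the graph if $\mu^\top e\mu>1-1/(k-1)$. By Lemma 4, a graph without a clique of size $k$ is never accepted. By (14), the graph is accepted whenever the returned path is profitable. For the additive statement, take $N>\max(n^{C_0},n^{C_0/\alpha})$. □

**Remark 2.** Corollary 1 covers simulation-based algorithms when the running time of the simulator is counted. When $x_0\le p/(p+q)$, our instances allow $X_t$ to become negative, as the constant-noise experiments of Chakravarty et al. (2014) also do.

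## 6. Constant cost with stage-dependent price intervals

We now fix rationals $q,h>0$ and a constant cost $c$ with rational $a=1-\gamma c\in(0,1)$, and we set $x_0=0$. Each stage has its own price interval inside $[c,1/\gamma]$, which may be a single point. Thus $0\le u\le a$, and
$$
0\le\Pi(u)\le aE\int_0^Tu_tf(X_t)\,dt=aEX_T\le a.\tag{15}
$$
In the original units, the bound $a$ is the available surplus $M(1/\gamma-c)$. The auxiliary notation below is independent of Sections 4 and 5.

We use the PCP theorem (Arora and Safra, 1998; Arora et al., 1998), with the verifier repeated a constant number of times.

**Lemma 5.** *For every $\varepsilon>0$ there is an integer $k$ for which the following problem is NP-hard. Given $m$ constraints on $n$ Boolean variables, each involving $k$ distinct variables, distinguish the case in which all can be satisfied from the case in which no assignment satisfies more than $\varepsilon m$.*

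### 6.1. The construction

Put $D=2^{k+2}$, $D'=(n+1)D$, $\bar z=(m+1)D'+1$ and $z^*=\bar z+2$. For a large integer $R$, let $p=qR^{-z^*}$. We use the mutually inverse coordinates
$$
z(x)=\log_R\frac{1+qx/p}{1-x},\qquad x(z)=\frac{R^z-1}{R^z+R^{z^*}}.
$$
Without noise, a selling period increases $z(X)$ by $(p+q)\int u\,dt/\ln R$. We call this quantity the *shift* of the period.

Let $1\le i\le m$ and $0\le j\le n$. Let $\beta=(\beta_1,\dots,\beta_l)$ assign bits, in order of index, to those variables of constraint $i$ whose index is at most $j$. Define
$$
z_{i,j,\beta}=iD'+1+jD+\sum_{s=1}^l\big(1-(1-\beta_s)2^{k+1-s}\big).
$$
The *grid* consists of these points together with $0$ and $\bar z$. The sum lies in $(-2^{k+1},k]$, so different pairs $(i,j)$ occupy disjoint ranges. For fixed $(i,j)$, the points form an arithmetic progression with difference $2^{k+1-l}$. Any two grid points are at least 2 apart. A point $z_{i,n,\beta}$ is *accepting* if $\beta$ satisfies constraint $i$.

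The horizon has three phases. The first two consist of rounds, and each round is a selling period followed by a prescribed pause.

1. *Choosing a constraint.* In round $j=1,\dots,m$, prescribed prices give the shift $D'+1-\log_R(m+1-j)$. We take $R\ge m$.

2. *Choosing an assignment.* In round $j=1,\dots,n$, the price intervals allow exactly the shifts $D+y_j$ with $y_j\in[0,1]$. These are the producer's only decisions.

3. *Selling to the market.* At the start of each stage, compute to within $1/8$ the shift accumulated in this phase. Prescribe $u=a/R$ if the computed value is within 1 of $z^*-z$ for some accepting $z$. Otherwise prescribe $u=a$, which has zero margin. Stop when the computed value exceeds $z^*$. We take $R$ so large that one stage gives a shift of at most $1/8$.

Each selling period in the first two phases uses $O(D'\ln R)$ stages, enough to keep $u<a$. We round the price data to rationals so that each shift changes by at most $1/(R\ln R)$.

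Let $T_1\ge1$ be the total length of all selling periods, rounded up to an integer, and put $\sigma_0=1/(RT_1)$. On $[0,x(\bar z)]$, let $\sigma(x)$ be $\sigma_0$ times the distance from $x$ to the set $\{x(z):z\text{ in the grid}\}$. Elsewhere let $\sigma=0$. Each pause lasts at least $8\sigma_0^{-2}\ln(R/p)$, rounded to a whole number of stages. For fixed $k$, both $N$ and the construction time are polynomial in $m$, $n$ and $R$.

### 6.2. The profit of a path

**Lemma 6.** *Let a path choose $y_1,\dots,y_n$. Set the variables to 1 independently, with respective probabilities $R^{y_j-1}$, and let $\mathrm{val}(y)$ be the expected fraction of satisfied constraints. Then*
$$
\Pi(u)=a\,\mathrm{val}(y)+O\big((m+n)R^{-1/4}\big).
$$

*Proof.* Say that $X$ is *near* $z$ if $|z(X)-z|\ln R\le R^{-1/2}$. We consider selling periods and pauses separately.

The derivative of $z(x)\ln R$ is $(p+q)/f(x)$. On the support of $\sigma$, we have $\sigma(x)\le\sigma_0x$ and $f(x)\ge qx/2$. Thus $z(X_t)\ln R$ has drift $(p+q)u_t+O(\sigma_0^2)$ and diffusion coefficient $O(\sigma_0)$. By Doob's inequality, it stays within $R^{-1/2}$ of its noiseless motion throughout a selling period, except with probability $O(R^{-1/2})$.

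Next, suppose that a pause starts at coordinate $z$, between adjacent grid points $z_-$ and $z_+$. Put $x_\pm=x(z_\pm)$. If the pause lasted forever, $X$ would be a martingale in $[x_-,x_+]$, with a limit $X_\infty$. The function $G(x)=\sqrt{(x-x_-)(x_+-x)}$ satisfies
$$
G''=-\frac{(x_+-x_-)^2}{4G^3},\qquad \sigma\ge\frac{\sigma_0G^2}{x_+-x_-}.
$$
Hence $\frac12\sigma^2G''\le-\sigma_0^2G/8$. Itô's formula with localization gives $EG(X_t)\le e^{-\sigma_0^2t/8}$, where $t$ is measured from the start of the pause. Therefore $X_\infty\in\{x_-,x_+\}$, and at the end of the pause
$$
E|X_t-X_\infty|=\frac{2EG(X_t)^2}{x_+-x_-}\le EG(X_t)\le\frac pR.
$$
Since $(p+q)/f=O(1/p)$ on this interval, the pause ends near $z(X_\infty)$ except with probability $O(R^{-1/2})$. By the martingale property,
$$
P(X_\infty=x_+)=\frac{R^z-R^{z_-}}{R^{z_+}-R^{z_-}}\cdot\frac{R^{z_+}+R^{z^*}}{R^z+R^{z^*}}=R^{z-z_+}+O(R^{-2}).\tag{16}
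$$
A change of $O(R^{-1/2})$ in $z\ln R$ changes this distribution by $O(R^{-1/2})$. This remains true if the change crosses a grid point, since by (16) that point is then selected with probability $1-O(R^{-1/2})$ from either side.

Up to an error of $O(R^{-1/2})$ in probability, a round that starts near a grid point therefore acts as follows. It adds the shift, reaching a coordinate $z$. It then ends near $z_+$ with probability $R^{z-z_+}$, and near $z_-$ otherwise. We now follow the rounds, omitting these errors.

In round $j$ of the first phase, state $0$ moves to $D'+1$ with probability $1/(m+1-j)$ and otherwise returns to $0$. A state $iD'+1$ lands at most 1 above $(i+1)D'+1$ and is rounded down to it. The round in which the process leaves $0$ is uniformly distributed. The phase thus ends at $z_{i,0,\emptyset}$, with $i$ uniform on $\{1,\dots,m\}$.

Suppose that round $j$ of the second phase starts at $z_{i,j-1,\beta}$. If constraint $i$ does not involve variable $j$, the state lands at $z_{i,j,\beta}+y_j$ and is rounded down to $z_{i,j,\beta}$. Otherwise it lands at $z_{i,j,\beta1}-1+y_j$, between the adjacent points $z_{i,j,\beta0}$ and $z_{i,j,\beta1}$. It then records the bit 1 with probability $R^{y_j-1}$.

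By the Markov property, the errors add up to $O((m+n)R^{-1/2})$. Up to this error, the second phase ends near some $z=z_{i,n,\beta}$, and $z$ is accepting with probability $\mathrm{val}(y)$.

In the third phase, except with probability $O(R^{-1/2})$, the coordinate $z(X_t)$ stays within $1/4$ of $z$ plus the accumulated shift. It then crosses the noise-free interval $[z^*-1/4,\,z^*+1/4]$. During this crossing,
$$
\int u_tf(X_t)\,dt=x(z^*+\tfrac14)-x(z^*-\tfrac14)=1-O(R^{-1/4}).
$$
The computed shift that determines the price is within $3/4$ of $z^*-z$ throughout the crossing. Grid points are at least 2 apart, so the margin is $a(1-1/R)$ if $z$ is accepting, and 0 otherwise.

By (15), the expected value of $\int_0^Tu_tf(X_t)\,dt$ is at most 1, and its integrand is nonnegative. All other times and all exceptional events therefore contribute $O((m+n)R^{-1/4})$ to it. Margins lie in $[0,a]$, so the claim follows. □

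**Theorem 2.** *Fix $q,h>0$, a constant cost $c\in(0,1/\gamma)$ and $x_0=0$ as above, and let $0<\varepsilon<1/2$. The input consists of a rational $p>0$, a piecewise linear, 1-Lipschitz $\sigma$ supported in $[0,1)$, and $N$ price intervals contained in $[c,1/\gamma]$, which may be single points. It is NP-hard to distinguish the following cases:*

*(a) some $N$-stage path has $\Pi(u)\ge(1-\varepsilon)a$;*

*(b) every measurable path has $\Pi(u)\le\varepsilon a$.*

*Proof.* Apply Lemma 5 with $\varepsilon/2$. Take $R=C(m+n)^4$, where the integer constant $C$ is so large that the error in Lemma 6 is at most $\varepsilon a/2$ and $n/R\le\varepsilon/2$.

If a satisfying assignment exists, let $y_j$ be its $j$th bit. The random assignment of Lemma 6 agrees with it with probability at least $1-n/R$, which gives (a). In the other case, $\mathrm{val}(y)\le\varepsilon/2$ for every $y$, which gives (b). □

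## 7. Conclusions and future work

We showed that state-dependent demand uncertainty makes open-loop pricing in the Bass model NP-hard. With cost learning, even the existence of a profitable path is hard to decide, for fixed Bass coefficients and one price interval ending at the choke price. With constant cost, stage-dependent intervals and $p$ as an input, the hardness gap covers essentially the whole range of possible profits. Convergence to stationary points therefore cannot be strengthened, for general noise and cost, to an efficient guarantee of approximate optimality, under the usual complexity assumptions.

Our proofs do not settle the case of constant noise and linear cost used in the experiments of Chakravarty et al. (2014). Both constructions rely on quiet regions that preserve the effect of earlier prices, so a bound on the ratio of the largest to the smallest noise level may lead to efficient algorithms. Another question is whether every fixed additive accuracy can be reached in polynomial time in the setting of Theorem 1 with bounded cost.
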